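# UNIFORM CONSISTENCY AND LOCAL ERROR BOUNDS FOR DISCRETE AND CONTINUOUS MAXIMUM PENALIZED-LIKELIHOOD DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

> A density on $[0,1]$ is estimated from $N$ observations by maximizing the log likelihood minus a nonrandom multiple $\alpha$ of the integrated squared $k$th derivative, or of its analogue for simple functions on a mesh of width $h$. Put $b=h+(2\alpha/N)^{1/2k}$, with $h=0$ in the continuous case, and suppose that $b\to0$. If $Nb\to\infty$, the estimator is strongly consistent in $L^1$ for every density. If $Nb/\log N\to\infty$, it converges almost surely, uniformly on every compact set of continuity points. The latter condition is necessary when the set contains an interval on which the density is positive. These results prove two conjectures recorded by Scott, Tapia and Thompson. For densities whose extension by zero is Hölder of order $\beta\le 2k$, an error bound is obtained that depends on the local height of the density and needs no positive lower bound. For suitable $\alpha$ and $h$ it gives the minimax rate $(\log N/N)^{\beta/(2\beta+1)}$ in the sup norm.

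## 1. Introduction.

Let $X_1,\dots,X_N$ be independent observations from an unknown density $f$ that vanishes outside a known finite interval, which we take to be $[0,1]$.

For the kernel estimator with bandwidth $b\to0$ the consistency question is well understood. The condition $Nb\to\infty$ gives convergence in $L^1$ for every density (Devroye [4]), and $Nb/\log N\to\infty$ is the threshold for uniform convergence to uniformly continuous densities (Bertrand-Retali [1]).

Good and Gaskins [7] proposed instead to maximize a penalized likelihood. In the version studied by de Montricher, Tapia and Thompson [3], the *maximum penalized-likelihood estimator* (MPLE) solves

$$\text{maximize }\ \sum_{i=1}^N\log u(X_i)-\alpha\int_0^1u^{(k)}(x)^2dx\quad\text{over densities }u\in H_0^k(0,1).\tag{1.1}$$

Scott, Tapia and Thompson [12] replaced $u$ by a simple function on $m$ equal cells, and derivatives by differences, to obtain the *discrete* estimator (DMPLE). Our starting point is the following pair of results.

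**THEOREM 1.1** ([3]). *Let $H$ be a reproducing kernel Hilbert space on an interval. Suppose that integration is continuous on $H$ and that some density in $H$ is positive at all the observations. For each $\alpha>0$, exactly one density in $H$ maximizes $\sum\log u(X_i)-\alpha\|u\|_H^2$.*

**THEOREM 1.2** ([12], Theorem 4.1). *Let $k=1$, let $\alpha$ be fixed, and let $m$ be the integer nearest to $cN^q$, where $c>0$ and $0<q<\frac14$. If $f$ is continuous, the simple function DMPLE converges almost surely to $f(x)$ at each $x\in(0,1)$.*

The restriction on $q$ makes the penalty negligible, so that the DMPLE behaves like a histogram. A remark in [12] suggests that this restriction, and its analogue for higher $k$, is unnecessary. The same remark records the conjecture that the MPLE is consistent.

Much of the later theory concerns other penalties. Silverman [13] penalized $\log u$, while Klonias [9] and Eggermont and LaRiccia [5] penalized $\sqrt u$. For penalties on $u$ itself, van de Geer [15, Chapter 10] gives Hellinger rates when $f$ has finite roughness. Such global bounds control the sup norm only through interpolation, with a loss in the exponent. Cai, Gu and Kenney [2] treat (1.1) with $k=2$ in the more general setting of deconvolution. For twice continuously differentiable densities and one particular sequence $\alpha_N$, they estimate the density of the observations uniformly at the rate $(\log N/N)^{1/32}$.

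We treat the MPLE and the simple function DMPLE together, for every $k\ge1$ and every nonrandom choice of $\alpha$ and of the mesh width $h$. Their consistency is governed by $b=h+(2\alpha/N)^{1/2k}$.

In Section 4 we assume $b\to0$. We prove $L^1$ consistency for all densities when $Nb\to\infty$. We then show that $Nb/\log N\to\infty$ suffices for uniform consistency on compact sets of continuity points, and that it is necessary on any interval where $f$ is continuous and positive. For fixed $\alpha$ these conditions reduce to $h\to0$, which settles both conjectures.

In Section 5 we assume that $f$, extended by zero, is Hölder of order $\beta\le2k$. We bound the error simultaneously at all points, including those at or near zeros of $f$. With suitable tuning this gives the minimax sup norm rate. For direct observations and $k=\beta=2$ the exponent is $2/5$, in place of $1/32$. We know of no earlier sharp threshold or optimal sup norm rate for these estimators.

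There are two obstacles. No maximum principle is available when $k\ge2$, and the likelihood equations are singular where the estimate approaches zero. We work with local energy inequalities iterated over shrinking intervals, a method borrowed from elliptic regularity theory (see Giaquinta [6]). Averaging the estimate with a comparison density to obtain a bounded likelihood ratio is a standard device [15]. The idea that a penalty acts as a variable bandwidth goes back to Silverman [14]. The zeros of $f$ are handled by a polynomial approximation with small relative error (Lemma 5.1).

## 2. The discrete and continuous estimators.

Fix $k\ge1$. We use one notation for both problems.

In the discrete case $h=1/m$. Let $T=h\mathbb Z$, with mass $h$ at each point, and put $Du(x)=\{u(x+h)-u(x)\}/h$. Let $V$ be the space of functions on $T$ that vanish outside $[0,1)$. A member of $V$ is also regarded as a simple function, constant on the cells $[jh,(j+1)h)$. Each observation is moved to the left endpoint of its cell, after which its density on $T$ is the restriction of

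$$F(x)=h^{-1}\int_x^{x+h}f(z)\,dz,\qquad x\in\mathbb R.$$

In the continuous case $h=0$. Here $T=\mathbb R$ with Lebesgue measure, $D=d/dx$, $F=f$, and $V$ is $H_0^k(0,1)$ with its members extended by zero.

Integrals written without a differential, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to the measure on $T$. Let $P$ be the law of an observation on $T$ and $P_N$ the empirical measure. With $\lambda=2\alpha/N>0$, the estimator $\hat f$ solves

$$\text{maximize }\ \int\log u\,dP_N-\frac\lambda2\|D^ku\|^2\quad\text{subject to }u\in V,\ u\ge0,\ \int u=1.\tag{2.1}$$

For $h=0$ this is (1.1), and for $h>0$, $k=1$ it is problem (2.6) of [12]. By Theorem 1.1 the solution exists and is unique almost surely. It is positive at the observations. We put

$$\ell(\theta)=h+(\lambda\theta)^{1/2k},\qquad b=\ell(1),\qquad \kappa=1-\lambda\|D^k\hat f\|^2.\tag{2.2}$$

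The length $\ell(\theta)$ will serve as the bandwidth where the density has height $\theta$.

**LEMMA 2.1.** *For every nonnegative $u\in V$,*

$$\int (u/\hat f)\,dP_N\le\lambda\langle D^k\hat f,D^ku\rangle+\kappa\int u,\tag{2.3}$$

*with equality for $u=\hat f$. If $\kappa\ge\frac12$, then $v=\kappa\hat f$ and $\mu=\lambda/\kappa^2\in[\lambda,4\lambda]$ satisfy*

$$\mu\langle D^kv,D^k(v-u)\rangle+\int(v-u)\le\int(1-u/v)\,dP_N.\tag{2.4}$$

PROOF. If $u$ is a density, the derivative of the criterion at $\hat f$ in the direction $u-\hat f$ is nonpositive. This is (2.3), and the general case follows by homogeneity. Equality at $\hat f$, hence at $v$, is the definition of $\kappa$. To get (2.4), subtract (2.3) from the equality at $v$ and divide by $\kappa$. ∎

## 3. Local approximation results.

Constants $C$ in this section depend only on $k$ and on any indicated parameters.

For an interval $J$, let $|J|$ be the measure of $J\cap T$. Intervals of measure zero are disregarded. Suprema, infima and variations over $J$ are taken over $J\cap T$, and $\|e\|_{BV(J)}=\sup_J|e|+\operatorname{Var}_Je$. We write $\|D^je\|_J^2$ for the integral of $(D^je)^2$ over those $x$ with $[x,x+jh]\subset J$.

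For $p,q\ge0$ let $\Delta(p,q)=(p-q)^2/(p+q)$, with $0/0=0$. This lies between $(\sqrt p-\sqrt q)^2$ and twice that number, so

$$\Delta(p,q)\le4\Delta(p,z)+4\Delta(z,q).\tag{3.1}$$

Considering the cases $p\le2q$ and $p>2q$ separately gives

$$|p-q|\le\{3q\Delta(p,q)\}^{1/2}+3\Delta(p,q),\qquad p\le2q+3\Delta(p,q).\tag{3.2}$$

We measure the distance on $J$ between nonnegative functions $v$ and $g$ by the *energy*

$$E_J(v,g)=\lambda\|D^k(v-g)\|_J^2+\int_J\Delta(v,g).$$

The sum of the energies over a partition of $J$ is at most $E_J(v,g)$.

**LEMMA 3.1.** *Let $t=|J|$. For $0\le j\le k$,*

$$\|e\|_{BV(J)}\le C\Big(t^{-1}\int_J|e|+t^{k-1/2}\|D^ke\|_J\Big),\tag{3.3}$$

$$t^j\|D^je\|_J\le C\big(\|e\|_J+t^k\|D^ke\|_J\big).\tag{3.4}$$

*If $v\ge0$ and $0\le g\le\theta$ on $J$, and $t\le A\ell(\theta)$, then with $E=E_J(v,g)$,*

$$\|v-g\|_{BV(J)}\le C_A\{(\theta E/t)^{1/2}+E/t\}.\tag{3.5}$$

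PROOF. If $J\cap T$ has at most $k$ points, (3.3) and (3.4) are immediate. Otherwise let $p$ be the polynomial of degree less than $k$ that agrees with $e$ at the first $k$ points. For $h=0$, take the Taylor polynomial at the left endpoint. Repeated summation or integration gives $\|D^j(e-p)\|_J\le t^{k-j}\|D^ke\|_J$, and hence $\|e-p\|_{BV(J)}\le2t^{k-1/2}\|D^ke\|_J$.

On the convex hull of $J\cap T$ we have $t^j|p^{(j)}|\le Ct^{-1}\int_J|p|$. After rescaling, this is the equivalence of norms in a space of dimension $k$. The constant is uniform in the number of mesh points because the Riemann sums converge to the integral. Combining the bounds for $p$ and $e-p$ proves (3.3) and (3.4).

For (3.5), note that $\int_J|v-g|\le(3\theta tE)^{1/2}+3E$ by (3.2). If $h\ge(\lambda\theta)^{1/2k}$, then $J$ has at most $2A$ mesh points and $\|v-g\|_{BV(J)}\le6At^{-1}\int_J|v-g|$. Otherwise $t^{2k}\le(2A)^{2k}\lambda\theta$, and we apply (3.3). ∎

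The sample will enter through the variables

$$Z_J=\sup_{I\subset J}|P_N(I)-P(I)|,\qquad \xi_J=\frac{Z_J^2}{P(J)+Z_J},$$

where $I$ ranges over subintervals. Solving for $Z_J$ gives

$$Z_J\le\{P(J)\xi_J\}^{1/2}+\xi_J,\qquad P_N(J)\le2P(J)+2\xi_J.\tag{3.6}$$

**LEMMA 3.2.** *For a nonrandom family of $n$ disjoint intervals and any $t>0$,*

$$\Pr\Big\{\sum\xi_J>16(2n+t)/N\Big\}\le3N^{1/2}\exp(-t).$$

*In particular, given at most $N^2$ such families, with probability at least $1-3N^{-5/2}$ each of them satisfies, with its own $n$,*

$$\sum\xi_J\le80(n+\log N)/N.\tag{3.7}$$

PROOF. Replace $NP_N$ by a Poisson process with intensity $NP$. This process has exactly $N$ points with probability at least $1/(3N^{1/2})$, so it suffices to obtain the bound $\exp(-t)$ for it. The $\xi_J$ are now independent.

The variable $NZ_J$ is at most twice the maximal modulus of the compensated process started at the left end of $J$. The maximal form of Bernstein's inequality therefore gives

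$$\Pr\{Z_J\ge z\}\le2\exp\Big(-\frac{Nz^2}{8(P(J)+z)}\Big).$$

Thus $\Pr\{N\xi_J\ge y\}\le2\exp(-y/8)$, and $\exp(N\xi_J/16)$ has mean at most $3$. Markov's inequality applied to the product proves the first assertion. For the second take $t=5\log N$. ∎

Given $v,g\ge0$, put $\psi=2(v-g)/(v+g)$. Direct calculation shows that

$$|\psi|\le2,\qquad\psi^2g\le4\Delta(v,g),\qquad v-g=\psi g+\Delta(v,g),\qquad 1-g/v\le\psi\ \text{ where }v>0.\tag{3.8}$$

Call $J$ *regular for $g$* if $\gamma=\inf_Jg$ is positive, $\operatorname{Var}_Jg\le\gamma$ and $|J|\le2\ell(\gamma)$.

**LEMMA 3.3.** *Let $0\le w\le1$ and $\operatorname{Var}_Jw\le2$. Put*

$$W_J=\int_Jw\psi\,dP_N-\int_Jw\psi g,\qquad G=\int_Jg,\qquad H=\int_J\Delta(F,g).$$

*Then*

$$|W_J|\le10G+12H+4\xi_J.\tag{3.9}$$

*If $J$ is regular for $g$, then for each $\eta\in(0,1)$,*

$$|W_J|\le\eta E_J(v,g)+C_\eta(H+\xi_J).\tag{3.10}$$

PROOF. We have $|W_J|\le2P_N(J)+2G$, and $P(J)\le2G+3H$ by (3.2). So (3.6) gives (3.9).

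Write $E=E_J(v,g)$. If $10G\le\eta E+H+\xi_J$, then (3.10) follows from (3.9). In the remaining case $\eta E$, $H$ and $\xi_J$ are all less than $10G$. Hence $P(J)\le32G$ and $Z_J\le C(G\xi_J)^{1/2}$.

Now $\psi=\Psi((v-g)/g)$, where $\Psi(z)=2z/(2+z)$ vanishes at $0$ and is Lipschitz on $[-1,\infty)$. Regularity gives $\|1/g\|_{BV(J)}\le2/\gamma$ and $\gamma|J|\le G\le2\gamma|J|$. By (3.5) with $\theta=2\gamma$,

$$\|w\psi\|_{BV(J)}\le C\{(E/G)^{1/2}+E/G\}\le C_\eta(E/G)^{1/2}.$$

Integration by parts then yields

$$\Big|\int_Jw\psi\,d(P_N-P)\Big|\le Z_J\|w\psi\|_{BV(J)}\le C_\eta(E\xi_J)^{1/2}.$$

Finally, (3.2), (3.8) and the Cauchy–Schwarz inequality give $\int_J|\psi|\,|F-g|\le(12EH)^{1/2}+6H$. Adding the last two bounds and using the inequality between arithmetic and geometric means proves (3.10). ∎

In the next two lemmas we assume $\kappa\ge\frac12$ and put $v=\kappa\hat f$. We fix a center $x\in\mathbb R$ and write $B(r)=[x-r,x+r]$.

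**LEMMA 3.4.** *For each $\rho\in(0,1)$ there is $K=K(k,\rho)\ge4k$ with the following property. Suppose that*

$$r\ge Kh,\qquad\lambda\sup_{B(r)}(v+g)\le(r/K)^{2k}.\tag{3.11}$$

(a) *If $g=0$, then $E_{B(r/4)}(v,0)\le\rho E_{B(r)}(v,0)+2P_N(B(r))$.*

(b) *If $g$ is a polynomial of degree less than $2k$, and $B(r)\subset[0,1]$ is partitioned into intervals $J$ regular for $g$, then*

$$E_{B(r/4)}(v,g)\le\rho E_{B(r)}(v,g)+C_\rho\Big(\int_{B(r)}\Delta(F,g)+\sum\xi_J\Big).$$

PROOF. Write $B=B(r)$ and $e=v-g$. Take a smooth unimodal $w$, with $0\le w\le1$, that equals $1$ on $B(r/4)$, vanishes outside $B(r/2)$ and satisfies $|w^{(j)}|\le Cr^{-j}$ for $j\le k$.

In both cases $u=(1-w)v+wg$ is a nonnegative member of $V$. Also $\langle D^kg,D^k(we)\rangle=0$, since $D^{2k}g=0$. Thus (2.4) and (3.8) give

$$\mu\langle D^ke,D^k(we)\rangle+\int w\Delta(v,g)\le W_B.\tag{3.12}$$

By the Leibniz formula $D^k(we)(z)=\sum_j\binom kjD^jw(z)\,D^{k-j}e(z+jh)$, and since $kh\le r/4$,

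$$\langle D^ke,D^k(we)\rangle\ge\|D^ke\|_{B(r/4)}^2-C\sum_{j=1}^kr^{-j}\|D^ke\|_B\|D^{k-j}e\|_B.\tag{3.13}$$

Cover $B$, with bounded multiplicity, by subintervals of length $4kr/K$ such that consecutive ones share at least half their length. Applying (3.4) to each and summing the squares gives

$$(r/K)^i\|D^ie\|_B\le C\{\|e\|_B+(r/K)^k\|D^ke\|_B\},\qquad0\le i\le k.$$

Hence $\mu$ times the sum in (3.13) is at most

$$CK^{-1}\{\lambda\|D^ke\|_B^2+\lambda(K/r)^{2k}\|e\|_B^2\}\le CK^{-1}E_B(v,g).$$

The last step uses $e^2=(v+g)\Delta(v,g)$ and (3.11). For large $K$, (3.12) therefore implies

$$E_{B(r/4)}(v,g)\le\tfrac12\rho E_B(v,g)+W_B.$$

In case (a), $W_B\le2P_N(B)$. In case (b), sum (3.10) over the partition with $\eta=\rho/2$. ∎

Condition (3.11) requires an upper bound for the estimate. Such a bound can be propagated downward from the scale $r=1$. By a *scale* we shall mean one of the numbers $1,\frac14,\frac1{16},\dots$.

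**LEMMA 3.5.** *Let $A\ge1$, $\rho\le1/(8A)$ and $K=K(k,\rho)$. There is $c_0=c_0(k,A,\rho)>0$ with the following property. Let $r_*\ge Kh$ be a scale. Suppose that numbers $\Theta_r$, defined for the scales $r\ge r_*$, satisfy*

$$\Theta_1\ge1,\qquad\Theta_{4r}\le A\Theta_r\ \ (r<1),\qquad P_N(B(r))\le r\Theta_r,\qquad\lambda\Theta_r\le c_0r^{2k}.$$

*Then at each of these scales $E_{B(r)}(v,0)\le16Ar\Theta_r$, and (3.11) holds whenever $g\le2\Theta_r$ on $B(r)$.*

PROOF. The energy bound holds at $r=1$, because $\lambda\|D^kv\|^2+\int v=\kappa^2(1-\kappa)+\kappa\le1$. If it holds at $r$, then (3.3) gives

$$\lambda\Big(\sup_{B(r)}v+2\Theta_r\Big)\le C\{Ac_0+(Ac_0)^{1/2}\}r^{2k}\le(r/K)^{2k},$$

provided $c_0$ is small. This proves (3.11) at $r$. If $r>r_*$, Lemma 3.4(a) now yields

$$E_{B(r/4)}(v,0)\le(16A\rho+2)r\Theta_r\le4r\Theta_r\le16A(r/4)\Theta_{r/4},$$

which completes the induction. ∎

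## 4. Consistency of the DMPLE and the MPLE.

We first prove convergence in $L^1$. The argument also shows that $\kappa\to1$, so that Lemmas 3.4 and 3.5 become available.

**THEOREM 4.1.** *Let $\mathcal F$ be a set of densities on $[0,1]$ that is totally bounded in $L^1$, and let $\varepsilon>0$. There are $b_0,c>0$ such that, whenever $b\le b_0$, $Nb\ge1/b_0$ and $f\in\mathcal F$,*

$$\Pr\Big\{1-\kappa+\int_0^1|\hat f-f|\,dx>\varepsilon\Big\}\le3N^{1/2}\exp(-cN).$$

*In particular, if $b\to0$ and $Nb\to\infty$, then for every density $f$ on $[0,1]$, almost surely $\hat f\to f$ in $L^1$ and $\kappa\to1$.*

PROOF. Let $\delta\in(0,1)$. Choose finitely many smooth densities with compact support in $(0,1)$ such that each $f\in\mathcal F$ is within $L^1$ distance $\delta$ of one of them, say $g_0$. Let $g\in V$ consist of the cell averages of $g_0$, with $g=g_0$ if $h=0$. Then $\int\Delta(F,g)\le\int|F-g|\le\delta$. Both $\|D^kg\|$ and the Lipschitz constant of $g$ on $T$ are bounded in terms of $k$, $\delta$ and $\mathcal F$.

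Form $\psi$ with $\hat f$ in place of $v$, take $w=1$, and put $E=E_{\mathbb R}(\hat f,g)$. By (2.3) and (3.8),

$$\lambda\langle D^k\hat f,D^k(\hat f-g)\rangle\le\int\psi\,dP_N,\qquad\int\psi g=-\int\Delta(\hat f,g).$$

It follows that $\frac12E\le W_{[0,1)}+\frac12\lambda\|D^kg\|^2$.

Partition $[0,1)$ into $n\le1+1/(\delta b)$ intervals of length at most $\ell(\delta)\le b$. For small $b_0$ the variation of $g$ on each is at most $\delta$. The intervals with $\inf g\ge\delta$ are then regular, and on them we use (3.10) with $\eta=\frac14$. On the others $g\le2\delta$, and we use (3.9). The result is

$$E\le C\Big(\delta+\sum\xi_J\Big)+2\lambda\|D^kg\|^2,$$

where $C$ depends only on $k$. Apply Lemma 3.2 with $t=\delta N$. For small $b_0$ we get $E\le C\delta$, except on an event of probability at most $3N^{1/2}\exp(-\delta N)$.

Finally, $1-\kappa\le2E+2\lambda\|D^kg\|^2$ and $\int|\hat f-g|\le(2E)^{1/2}$, while $\int_0^1|g-f|\,dx\le2\delta$ for small $b_0$. It remains to choose $\delta$ small. The last assertion follows from the Borel–Cantelli lemma. ∎

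In the next theorem $f$ is regarded as a function on $\mathbb R$. Thus $S$ may include an endpoint of $[0,1]$ at which $f$ vanishes continuously.

**THEOREM 4.2.** *Let $f$ be any density on $[0,1]$, let $S\subset[0,1]$ be a compact set at each point of which $f$ is continuous, and suppose that $b\to0$.*

(i) *If $Nb/\log N\to\infty$, then $\sup_{x\in S}|\hat f(x)-f(x)|\to0$ almost surely.*

(ii) *If $\liminf Nb/\log N<\infty$, and $S$ contains a nondegenerate interval on which $f>0$, then this supremum does not tend to zero even in probability.*

PROOF. (i) Fix $\delta\in(0,1)$ and an integer $p$ with $2^{-p}\le\delta$. Constants $C$ may depend on $f$ and $S$, but not on $\delta$ or $p$. The centers $x$ will range over a $1/N$-net in $S$ with at most $N+1$ points. The families of intervals used below are nonrandom and number $O(N\log N)$. By Lemma 3.2 and Theorem 4.1, almost surely they all satisfy (3.7), and $\kappa\ge\frac12$, for all large $N$.

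Since $f$ is bounded near $S$ and has total mass one, $P(B(r))\le Cr$ for $r\ge b$. By (3.6) there is therefore a constant $\Theta\ge1+\max_Sf$ with $P_N(B(r))\le\Theta r$ at all scales $r\ge b$. Let $R$ be the least scale not smaller than $K'b$. If the constant $K'\ge K$ is large enough, Lemma 3.5 applies with $A=1$, $\rho=\frac18$, $\Theta_r=\Theta$ and $r_*=R$.

For large $N$ we have $|f-f(x)|\le\delta$ throughout $B(4^pR+h)$, for every center $x$. Let $g$ be the constant $f(x)$ if $f(x)>2\delta$, and let $g=0$ otherwise. In either case $|F-g|\le3\delta$ on $B(4^pR)$.

In the first case $B(4^pR)\subset[0,1]$, since $f$ is positive there. Each $B(r)$ with $r\le4^pR$ can then be divided into at most $C_{p,\delta}$ intervals of length at most $\ell(\delta)$, and these are regular. In the second case $P_N(B(r))\le C(\delta r+\log N/N)$ for the scales $R\le r\le4^pR$. In both cases Lemma 3.4 gives

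$$E_{B(r/4)}(v,g)\le\tfrac18E_{B(r)}(v,g)+C\delta r+C_{p,\delta}\frac{\log N}N,\qquad r=4R,\dots,4^pR.$$

Since $g$ is constant and $\Delta(v,g)\le v+g$, Lemma 3.5 gives $E_{B(4^pR)}(v,g)\le C4^pR$. Iterating $p$ times, we find that for large $N$

$$E_{B(R)}(v,g)\le C(2^{-p}+\delta)R+C_{p,\delta}\frac{\log N}N\le C\delta R.$$

By (3.5) with $\theta=\Theta$, $\sup_{B(R)}|v-g|\le C\delta^{1/2}$. Every point of $S$ lies, together with the left endpoint of its cell, in one of the intervals $B(R)$. As $\kappa\to1$, the upper limit of $\sup_{x\in S}|\hat f(x)-f(x)|$ is almost surely at most $C\delta^{1/2}$. Now let $\delta\to0$ along a sequence.

(ii) We may assume that $S$ is a closed interval on which $f>0$. Pass to a subsequence on which $b\le a\log N/N$ for a constant $a$. Choose $t$ between $a\log N/N$ and $2a\log N/N$, a multiple of $h$ if $h>0$. The middle third of $S$ contains at least $cN/\log N$ disjoint intervals $I$ of length $t$, which we take to be unions of cells if $h>0$.

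Each $NP_N(I)$ is binomial with mean of exact order $\log N$. For fixed $\sigma\in(0,1)$, Stirling's formula gives

$$\Pr\{P_N(I)\ge(1+\sigma)P(I)\}\ge c(\log N)^{-1/2}\exp\{-\sigma^2NP(I)\}.$$

Fix $\sigma$ so small that this exceeds $N^{-1/2}$ for large $N$. Multinomial counts satisfy $\Pr\{n_i\le a_i\text{ for all }i\}\le\prod\Pr\{n_i\le a_i\}$ (Mallows [10]). So, with probability tending to one,

$$P_N(I)\ge(1+\sigma)P(I)\quad\text{for some }I.\tag{4.1}$$

Suppose now that $|\hat f-f|\le\varepsilon$ on $S$. For a given $I$ put $\gamma=P(I)/t\ge\min_Sf$. For large $N$ we have $|\hat f-\gamma|\le2\varepsilon$ within distance $(k+1)t$ of $I$. Take a smooth $u$ with $0\le u\le1$ that equals $1$ on the convex hull of $I\cap T$, vanishes at distance $\sigma t/8$ or more from that hull, and satisfies $|u^{(2k)}|\le C_\sigma t^{-2k}$. Then $\int u\le(1+\sigma/4)t$. Since $\lambda\le t^{2k}$, summation or integration by parts gives

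$$\lambda\langle D^k\hat f,D^ku\rangle=\lambda\langle D^k(\hat f-\gamma),D^ku\rangle\le C_\sigma\varepsilon t.$$

From (2.3) and $\kappa\le1$ we conclude that

$$P_N(I)\le(\gamma+2\varepsilon)(1+\sigma/4+C_\sigma\varepsilon)\,t.$$

For a sufficiently small fixed $\varepsilon$ this contradicts (4.1). Hence the supremum exceeds $\varepsilon$ with probability tending to one along the subsequence. ∎

**COROLLARY 4.1.** *Let $k\ge1$ and $\alpha>0$ be fixed, and let $f$ be any density on $[0,1]$. The MPLE, and the simple function DMPLE with any sequence $m\to\infty$, converge almost surely to $f$ in $L^1$ and uniformly on each compact set of continuity points of $f$.*

PROOF. Here $b\to0$ and $Nb\ge(2\alpha)^{1/2k}N^{1/2}$. ∎

REMARK. For the MPLE, the conditions of Theorem 4.2(i) read $\alpha/N\to0$ and $\alpha N^{2k-1}/(\log N)^{2k}\to\infty$. The same conditions make the DMPLE consistent for every sequence $h\to0$, even if there are far more cells than observations.

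## 5. Rates of convergence.

Let $0<\beta\le2k$, and let $d$ be the largest integer less than $\beta$. Denote by $\Sigma(\beta,L)$ the set of densities on $\mathbb R$ that vanish outside $[0,1]$ and satisfy

$$|f^{(d)}(x)-f^{(d)}(z)|\le L|x-z|^{\beta-d}\quad\text{for all real }x,z.$$

These densities may have zeros anywhere. The function $F$ satisfies the same Hölder condition, is at most $L$, and vanishes outside $[-h,1]$. In this section constants may depend on $k$, $\beta$ and $L$, and "max" refers to all real points of an interval.

Put $a_N=\log N/N$ and

$$M(y,s)=\max_{|z-y|\le s}F(z)+Ls^\beta+a_N/s.$$

The *local bandwidth* $R(y)$ is the least $s>0$ with $s\ge h$ and $s^{2k}\ge\lambda M(y,s)$. The *local height* is $M(y)=M(y,R(y))$.

**THEOREM 5.1.** *Let $0<\beta\le2k$. There are $b_0,C>0$ such that the following holds whenever $f\in\Sigma(\beta,L)$, $N\ge3$ and $a_N\le b\le b_0$. With probability at least $1-N^{-2}$, for all $y\in T\cap[0,1]$,*

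$$|\hat f(y)-F(y)|\le C\epsilon(y),\qquad\text{where }\ \epsilon(y)=LR(y)^\beta+\Big(\frac{M(y)\log N}{NR(y)}\Big)^{1/2}.\tag{5.1}$$

*On the same event,*

$$\sup_{x\in\mathbb R}|\hat f(x)-f(x)|\le C\Big\{b^\beta+\Big(\frac{\log N}{Nb}\Big)^{1/2}+h\Big\}.\tag{5.2}$$

We shall compare the estimate with a polynomial at every scale between $1$ and $R(y)$. The Taylor polynomial will not serve, because it may be negative and its error is too large in terms of $\Delta$ where $F$ is small. Two lemmas supply a substitute and a partition for it. We use Chebyshev's bound: if $p$ has degree at most $d$ and a subinterval $I$ occupies a fraction $\sigma$ of the length of $B$, then

$$\max_B|p|\le(4/\sigma)^d\max_I|p|.\tag{5.3}$$

**LEMMA 5.1.** *There is $C_0\ge4$ with the following property. Let $B$ be a closed interval of radius $s\ge h$, let $\epsilon\ge Ls^\beta$, and suppose that $\theta=\max_BF\ge C_0\epsilon$. Then $B\subset[0,1]$, and there is a polynomial $g$ of degree at most $d$ with $\max_Bg\ge\theta/2$ such that, throughout $B$,*

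$$\epsilon^2/\theta\le g\le2\theta,\qquad|g-F|\le C\epsilon,\qquad\Delta(F,g)\le C\epsilon^2/\theta.$$

PROOF. If $B\not\subset[0,1]$, all of $B$ lies within $3s$ of a point where $F$ and its first $d$ derivatives vanish. Then $\theta\le L(3s)^\beta$, which is excluded if $C_0>9^k$.

Rescale $B$ to $[-1,1]$ and write $F=p+\phi$, where $p$ is the Taylor polynomial of order $d$ at the center. Then $|\phi^{(j)}|\le\epsilon$ on $B$ for $j\le d$, and $\max_B|p|\ge\theta/2$. Let $\zeta_1,\dots,\zeta_n$, $n\le d$, be the complex roots of $p$, with multiplicity. Let $z_i$ be the point of $B$ nearest to $\zeta_i$. For $z\in B$,

$$\frac{|z-\zeta_i|}{\max_{z'\in B}|z'-\zeta_i|}\ge\frac{\max(|z-z_i|,|z_i-\zeta_i|)}{2+|z_i-\zeta_i|}\ge\frac{|z-z_i|}4.$$

Multiplying these inequalities gives $|p(z)|\ge4^{-d}(\theta/2)\prod|z-z_i|$.

Let $q$ be the Hermite interpolant of $\phi$ at $z_1,\dots,z_n$, with $q=0$ if $n=0$. By the remainder formula for interpolation, with $C_1=2\cdot4^d$,

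$$|F-p-q|\le\epsilon\prod|z-z_i|\le C_1\frac\epsilon\theta|p|\le C_1\frac\epsilon\theta(F+\epsilon).$$

Put $g=p+q+(C_1+1)\epsilon^2/\theta$. If $C_0\ge2C_1$, then

$$g\ge\frac F2+\frac{\epsilon^2}\theta,\qquad|g-F|\le C_1\frac{\epsilon F}\theta+(2C_1+1)\frac{\epsilon^2}\theta.$$

Squaring the second bound and dividing by $F+g\ge F+\epsilon^2/\theta$ gives $\Delta(F,g)\le C\epsilon^2/\theta$. The other assertions follow at once when $C_0$ is large. ∎

**LEMMA 5.2.** *In the situation of Lemma 5.1, $B$ can be partitioned into at most $C\{1+s/\ell(\theta)\}\log(\theta/\epsilon)$ intervals regular for $g$.*

PROOF. Cut $B$ at the turning points of $g$ and where $g$ crosses one of the levels $\gamma_i=2^{-i}\max_Bg$. This produces at most $C\log(\theta/\epsilon)$ intervals. On each of them $g$ is monotone and $\gamma_i\le g\le2\gamma_i$ for some $i$.

By (5.3) and $d<2k$, such an interval has length at most $Cs2^{-i/2k}$. On the other hand $\ell(\gamma_i)\ge\frac122^{-i/2k}\ell(\theta)$. The interval can thus be cut into at most $C\{1+s/\ell(\theta)\}$ pieces of length at most $\ell(\gamma_i)$. These pieces are regular. ∎

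PROOF OF THEOREM 5.1. We proceed in four steps.

*Step 1. The size of the local quantities.* Write $R,M$ for $R(y),M(y)$, and put $\epsilon_*=b^\beta+(a_N/b)^{1/2}$. Since $M(y,s)\le C$ for $b\le s\le1$, the number $R$ exists and is at most $Cb$ when $b_0$ is small. By continuity either $R=h$ or $R^{2k}=\lambda M$. Hence

$$\tfrac12\ell(M)\le R\le\ell(M).\tag{5.4}$$

Either $h\ge b/2$ or $\lambda\ge(b/2)^{2k}$. As $R\ge h$, $R^{2k+1}\ge\lambda a_N$ and $b\ge a_N$, both cases give $R\ge a_N/2$. It follows that $M\le C$. Both cases also give $M/R\le C/b$, the second because $M/R\le R^{2k-1}/\lambda$. Finally $R\ge cM^{1/2k}b$ by (5.4). Since $\beta\le2k$, these facts imply

$$cM\epsilon_*\le\epsilon(y)\le C\epsilon_*.\tag{5.5}$$

*Step 2. Comparison functions and the exceptional event.* For each center $x\in N^{-1}\mathbb Z\cap[0,1]$ and each scale $s\ge\max(h,1/N)$, put

$$\theta_s=M(x,s),\qquad\epsilon_s=Ls^\beta+(\theta_sa_N/s)^{1/2},\qquad\tau_s=s\epsilon_s^2/\theta_s.$$

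Note that $\theta_s\le\max_{B(s)}F+\epsilon_s$.

Call $s$ *high* if $\max_{B(s)}F\ge C_0\epsilon_s$. This maximum then lies between $\theta_s/2$ and $\theta_s$. We let $g_s$ be the polynomial of Lemma 5.1 for $\epsilon=\epsilon_s$, and we partition $B(s)$ as in Lemma 5.2. Otherwise call $s$ *low* and let $g_s=0$. At a low scale $\theta_s\le C\epsilon_s$, so $s\theta_s\le C\tau_s$. In both cases

$$0\le g_s\le2\theta_s\ \text{ and }\ |g_s-F|\le C\epsilon_s\ \text{ on }B(s),\qquad\int_{B(s)}\Delta(F,g_s)\le C\tau_s.\tag{5.6}$$

All these objects are nonrandom. The class $\Sigma(\beta,L)$ is totally bounded in $L^1$, and a small $b_0$ forces $N$, and with it $Nb\ge\log N$, to be large. By Lemma 3.2 and Theorem 4.1, the following event has probability at least $1-N^{-2}$: $\kappa\ge\frac12$, and (3.7) holds for every single interval $B(s)$ and for each of the partitions. We work on this event. By (3.6), $P_N(B(s))\le C_2s\theta_s$ for a constant $C_2\ge1$.

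*Step 3. Iteration.* Fix $y$ and choose a center $x$ with $|x-y|\le1/(2N)\le R$. Taylor's formula and (5.3) give $\theta_{4s}\le A\theta_s$ with $A=A(k)$. For $s\ge2R$ we have $[y-R,y+R]\subset B(s)\subset[y-2s,y+2s]$, and the same reasoning gives

$$(R/s)M\le\theta_s\le C\{(s/R)^dM+Ls^\beta\}.\tag{5.7}$$

Fix $\rho=\frac18\min(1/A,\,4^{-4k-2})$, and let $K$ and $c_0$ be the corresponding constants. Let $s_*$ be the least scale not smaller than $K'R$, where $K'\ge K$ is a constant chosen as follows.

For $s\ge K'R$, the inequalities $\lambda M\le R^{2k}$ and $d\le2k-1$ give $\lambda(s/R)^dM\le s^{2k}/K'$. If $\beta<2k$, then $LR^\beta\le M$ gives $\lambda Ls^\beta\le(K')^{\beta-2k}s^{2k}$. If $\beta=2k$, then $\lambda Ls^\beta\le Lb_0^{2k}s^{2k}$. So we can choose $K'$ large, and then $b_0$ small, to ensure that $K'R\le1$ and

$$C_2\lambda\theta_s\le\min(c_0,1)\,s^{2k},\qquad s_*\le s\le1.\tag{5.8}$$

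Lemma 3.5 now applies with $\Theta_s=C_2\theta_s$. It shows that (3.11) holds for $g_s$ at every scale $s\ge s_*$.

Put $\tau=R\epsilon(y)^2/M$, so that $\tau\ge L^2R^{2\beta+1}/M+a_N$. Put $U_s=(s/R)^{4k+2}\tau$. The lower bound in (5.7) gives $\tau_s\le2U_s$. Together with (5.4) it also gives $\ell(\theta_s/2)\ge R^2/(2s)$. Moreover $\theta_s/\epsilon_s\le(s\theta_s/a_N)^{1/2}\le CN^{1/2}$.

At a high scale the partition therefore has at most $C(s/R)^2\log N$ members, and (3.7) gives $\sum\xi_J\le CU_s$. At a low scale $P_N(B(s))\le C\tau_s\le CU_s$. In either case Lemma 3.4 and (5.6) yield

$$E_{B(s/4)}(v,g_s)\le\rho E_{B(s)}(v,g_s)+CU_s.\tag{5.9}$$

We next replace $g_s$ by $g_{s/4}$ on the left, for $s\ge4s_*$. Since $\theta_{s/4}\le4\theta_s$, we have $\epsilon_{s/4}\le4\epsilon_s$. So the polynomial $g_s-g_{s/4}$ is bounded by $C\epsilon_s$ on $B(s/4)$. Markov's inequality for polynomials and (5.8) give

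$$\lambda\|D^k(g_s-g_{s/4})\|_{B(s/4)}^2\le C\lambda s^{1-2k}\epsilon_s^2\le C\tau_s.$$

By (3.1) and (5.6), $\int_{B(s/4)}\Delta(g_s,g_{s/4})\le CU_s$. Write $\mathcal E_s=E_{B(s)}(v,g_s)$. From (5.9) and (3.1) we obtain $\mathcal E_{s/4}\le4\rho\mathcal E_s+CU_s$. By the choice of $\rho$,

$$\mathcal E_{s/4}/U_{s/4}\le\tfrac12\,\mathcal E_s/U_s+C.$$

The scale $1$ is low, because $B(1)\not\subset[0,1]$. Thus $\mathcal E_1\le1\le\theta_1\le C\tau_1\le CU_1$. Induction gives $\mathcal E_{s_*}\le CU_{s_*}\le C\tau$.

*Step 4. Conclusion.* By (5.7) and (5.4) we have $\theta_{s_*}\le CM$, $\epsilon_{s_*}\le C\epsilon(y)$ and $|B(s_*)|\le C\ell(M)$. Apply (3.5) and (5.6) at $y\in B(s_*)$. As $\epsilon(y)\le2M$, we get

$$|v(y)-F(y)|\le C\{(M\tau/R)^{1/2}+\tau/R+\epsilon(y)\}\le C\epsilon(y).$$

This holds for all $y\in T\cap[0,1]$. Integrating and using (5.5), we find $1-\kappa=\int(F-v)\le C\epsilon_*$. Since $F(y)\le M$, a second use of (5.5) gives

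$$|\hat f(y)-F(y)|\le2|v(y)-F(y)|+2(1-\kappa)M\le C\epsilon(y),$$

which is (5.1). If $x$ lies in the cell with left endpoint $y$, then

$$|F(y)-f(x)|\le Lh^{\min(1,\beta)}.\tag{5.10}$$

Together with (5.5) this proves (5.2). ∎

**COROLLARY 5.1.** *Let $0<\beta\le2k$. Take $\alpha=Na_N^{2k/(2\beta+1)}$ and any mesh width $0\le h\le a_N^{\max(1,\beta)/(2\beta+1)}$. For large $N$ and every $f\in\Sigma(\beta,L)$, with probability at least $1-N^{-2}$,*

$$\sup_x|\hat f(x)-f(x)|\le C(\log N/N)^{\beta/(2\beta+1)}.$$

PROOF. Here $b$ is of exact order $a_N^{1/(2\beta+1)}$, and (5.2) applies. ∎

For sufficiently large $L$, no estimator has a better rate uniformly over $\Sigma(\beta,L)$ (Khas'minskii [8]). Where $f$ is small, however, (5.1) says more than (5.2). We make this explicit for the two orders of penalty used in [12].

**COROLLARY 5.2.** *Let $k=1$ or $2$, $\beta=k-\frac12$, $\alpha=\log N$ and $0\le h\le a_N^{2/3}$. For large $N$ and every $f\in\Sigma(\beta,L)$, with probability at least $1-N^{-2}$, for all $x$,*

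$$|\hat f(x)-f(x)|\le C\Big\{\Big(\frac{f(x)\log N}N\Big)^{\beta/(2\beta+1)}+\Big(\frac{\log N}N\Big)^{\beta/(\beta+1)}\Big\}.$$

PROOF. Add the Taylor expansions of $F(y+z)$ and $F(y-z)$. Since $\beta\le2$ and $F\ge0$, this gives $F(y+z)\le2F(y)+2L|z|^\beta$. Hence $M(y,s)\le2F(y)+3Ls^\beta+a_N/s$. As $\lambda=2a_N$ and $2k=2\beta+1$, it follows that

$$R(y)\le C\{(a_NF(y))^{1/(2\beta+1)}+a_N^{1/(\beta+1)}\}.$$

Also $a_NM(y)\le R(y)^{2\beta+1}$, so $\epsilon(y)\le(L+1)R(y)^\beta$. Finally, the right side of (5.10) is at most $La_N^{\beta/(\beta+1)}$, so $F(y)$ may be replaced by $f(x)$ on both sides of the resulting bound. ∎

Up to logarithmic factors, this is the rate that Patschkowski and Rohde [11] obtained with a kernel estimator whose bandwidth is selected from the data at each point. Their procedure also adapts to $\beta\le2$. In Corollary 5.2 the smoothness is fixed, and a single penalty weight produces the adaptation to the height of $f$.

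REMARK. Our results concern nonrandom $\alpha$ and $h$. They do not cover data-driven choices, nor the piecewise linear DMPLE used for the computations in [12]. The rates in this section require $f$ to be smooth across the endpoints of $[0,1]$, whereas Section 4 imposes no boundary condition on $f$.

## REFERENCES

[1] BERTRAND-RETALI, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.* **23** 361–385.

[2] CAI, Y., GU, H. and KENNEY, T. (2021). Deconvolution density estimation with penalised MLE. arXiv:2105.11205.

[3] DE MONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

[4] DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

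[5] EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

[6] GIAQUINTA, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton Univ. Press.

[7] GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

[8] KHAS'MINSKII, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* **23** 794–798.

[9] KLONIAS, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10** 811–824.

[10] MALLOWS, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422–424.

[11] PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

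[12] SCOTT, D. W., TAPIA, R. A. and THOMPSON, J. R. (1980). Nonparametric probability density estimation by discrete maximum penalized-likelihood criteria. *Ann. Statist.* **8** 820–832.

[13] SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

[14] SILVERMAN, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

[15] VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation.* Cambridge Univ. Press.
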